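# Edgeworth expansions of all orders in nonparametric errors-in-variables regression, for any error law with zero-free characteristic function

Claude

*Autonomous unpublished manuscript*

**Abstract:** We derive pointwise Edgeworth expansions of every order for the deconvolution kernel regression estimator. The constants in the remainder bound are the same for all known measurement error laws with zero-free characteristic function. We assume a band-limited kernel, a regular design density, bounded conditional moments, a conditional variance bounded below, and a structural condition that admits additive and binary responses. Cramér's condition is not needed. The expansions proceed in powers of $N^{-1/2}$, where the effective sample size $N$ is of order $nh$ in the ordinary smooth setting of Delaigle, Hall and Jamshidi (2015), and of order $n$ for normal errors and the usual kernels. With moments of all orders, a Lipschitz-type condition and a mild bandwidth restriction, a $k$-fold iterated bootstrap covers the smoothed regression mean with error $O(N^{-k-1})$. For the regression mean itself, explicit bias terms are added.

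**Key words:** Binary response, coverage accuracy, Cramér's condition, deconvolution, Fieller's method, iterated bootstrap, pointwise confidence band, supersmooth error.

**Short title:** Edgeworth expansions

## 1 Introduction

A confidence band for a regression curve is useful only if its coverage is close to the stated level, and Edgeworth expansions are the standard tool for measuring the discrepancy. For kernel estimators computed from accurate data they are well developed; see Hall (1991, 1992) and Calonico et al. (2022). This paper studies them when the covariate is contaminated by measurement error.

Most distribution theory in that setting is of first order. Fan and Masry (1992) proved asymptotic normality of the deconvolution estimator of Fan and Truong (1993). Simultaneous bands were obtained by Kato and Sasaki (2019) for ordinary smooth errors, and by Guha Niyogi and Dey (2026) for normal errors. The closest work to ours, and the only higher-order theory for this estimator that we know of, is that of Delaigle, Hall and Jamshidi (2015), hereafter DHJ. Their Theorem 5.1 is an expansion, for bounded arguments, with remainder of order $s^3+s(nh)^{-1/2}+(nh)^{-1}$. Here $h$ is the bandwidth and $s$ is the order of the estimator's standard deviation. The theorem requires ordinary smooth measurement errors, and regression errors that satisfy Cramér's condition. It therefore excludes binary responses and normal measurement errors. DHJ remark that a supersmooth analogue could be derived, but do not give one.

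Under the conditions of Appendix A, we go beyond that theorem in three ways. (1) We expand the distribution of the estimator to any order the moments allow, on the whole real line, without Cramér's condition, and uniformly over all error laws with zero-free characteristic function; see Theorem 3.1. (2) Under the assumptions of DHJ we reduce the remainder to $O\{(nh)^{-1}\}$, and we correct one of their polynomials; see Corollary 3.1. (3) With all moments, a Lipschitz-type condition and $s^2\log n\to0$, we construct bootstrap bands whose coverage error, apart from bias, is of arbitrarily high order; see Theorem 3.2. All results are pointwise in $x$, and take the error law to be known and the bandwidth to be nonrandom.

## 2 Model and outline of methodology

### 2.1 Model and regression estimator

The data $(W_i,Y_i)$, $1\le i\le n$, are independent copies of $(W,Y)$, where
$$W=X+U,\qquad E(Y\mid X)=g(X),\qquad U\text{ is independent of }(X,Y).\tag{2.1}$$
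Our only standing assumption on the measurement error concerns its characteristic function:
$$\phi_U(t)\ne0\quad\text{for all real }t.\tag{2.2}$$
Thus $U$ need not be symmetric, nor have a density or any moments.

Given a kernel $K$ with Fourier transform $\phi_K$, put
$$K_U(u)=\frac1{2\pi}\int e^{-itu}\frac{\phi_K(t)}{\phi_U(t/h)}\,dt,$$
$$\hat f(x)=\frac1{nh}\sum_iK_U\Big(\frac{x-W_i}h\Big),\qquad \hat a(x)=\frac1{nh}\sum_iY_iK_U\Big(\frac{x-W_i}h\Big).$$
The estimator is $\hat g=\hat a/\hat f$, with $\hat g=0$ if $\hat f=0$. As in DHJ, its centre is the smoothed mean $g_1=E(\hat a)/E(\hat f)$. The point $x$ lies in a compact interval $\mathcal I$ and is often dropped from the notation.

### 2.2 Pointwise confidence bands based on central limit theory

For a trial value $y$, define
$$L_i=K_U\{(x-W_i)/h\}/\|K_U\|_\infty,\qquad \xi_i=\xi_i(y)=(Y_i-y)L_i.$$
The $\xi_i$ are observable, and have mean zero when $y=g_1(x)$. Write $\boldsymbol\xi=(\xi_1,\dots,\xi_n)$ and
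$$T(\boldsymbol\xi)=\sum_i\xi_i\Big/\Big\{\sum_i(\xi_i-\bar\xi)^2\Big\}^{1/2},$$
with $T=0$ if the denominator vanishes. Let $\Phi$ and $\phi$ be the standard normal distribution and density functions, let $\Psi=2\Phi-1$, and put $R_0=\Psi(|T|)$. Retaining those $y$ for which $R_0\le1-\alpha$ is the method of Fieller (1954) for a ratio. Similar estimating functions are used by Chen and Qin (2000) for error-free data and, with $y=\hat g(x)$, by Kato and Sasaki (2019).

### 2.3 Pointwise confidence bands based on the bootstrap

We refine $R_0$ by prepivoting (Beran, 1987; Hall and Martin, 1988). Let $\boldsymbol\xi^*$ consist of $n$ draws with replacement from the values $\xi_i-\bar\xi$, and define recursively
$$R_{k+1}(\boldsymbol\xi)=P\{R_k(\boldsymbol\xi^*)\le R_k(\boldsymbol\xi)\mid\boldsymbol\xi\}.$$
The section at $x$ of the band with nominal level $1-\alpha$ is
$$\mathrm{CB}_k(x)=\big[\,y:R_k\{\boldsymbol\xi(y)\}\le1-\alpha\,\big].\tag{2.3}$$
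The case $k=1$ inverts a symmetric percentile-$t$ test, and $k=2$ is its double bootstrap calibration. Unlike the percentile band of DHJ, (2.3) uses one bandwidth and no estimate of the law of $X$. Like any Fieller set, it need not be an interval. We treat bootstrap probabilities as exact.

## 3 Theoretical properties

### 3.1 Edgeworth expansions

Two scales enter the problem:
$$s^2=\frac1{nh}\int K_U^2,\qquad N=nE(L_1^2).$$
The first controls the variances of $\hat a$ and $\hat f$, and deteriorates as deconvolution becomes harder. The second acts as an effective sample size.

The powers of $s$ in the expansion of DHJ arise from linearising a ratio. They can be accounted for exactly, because on $\{\hat f>0\}$ the event $\hat g\le y$ is the event $\hat a-y\hat f\le0$. This device goes back to Geary (1930). Accordingly, put
$$\sigma^2(y)=\operatorname{var}(\hat a-y\hat f),\qquad z(y)=(y-g_1)E(\hat f)/\sigma(y),$$
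and let $\kappa_j=\kappa_j(y)$ be the $j$th cumulant of $(\hat a-y\hat f)/\sigma(y)$. Define polynomials $Q_j$, and the approximation $\mathcal G_r$, by
$$\exp\Big(\sum_{j\ge3}\frac{\kappa_jv^j\varepsilon^{j-2}}{j!}\Big)=\sum_{j\ge0}Q_j(v)\varepsilon^j,\qquad \mathcal G_r(y)=\sum_{j=0}^{r-3}Q_j\Big(-\frac d{dz}\Big)\Phi(z)\Big|_{z=z(y)}.$$
The first identity is formal, and $\mathcal G_r$ involves only cumulants of order below $r$. The conditions used below are listed in Appendix A, and proofs are in Appendix B.

**Theorem 3.1.** *Let $r\ge3$ be an integer. Assume Condition A, (B1), (B2), (B3)$_r$, and either (C1) or (C2). There are constants $h_0,c,C>0$, depending only on $r$, $K$ and the constants in these conditions, with the following property. For every law of $U$ satisfying (2.2), and all $n\ge1$, $h\le h_0$ and $x\in\mathcal I$, we have $cs^{-2}\le N\le n$ and*
$$\sup_{y\in\mathbb R}\big|P\{\hat g(x)\le y\}-\mathcal G_r(y)\big|\le C\big\{N^{-(r-2)/2}+\exp(-c/s^2)\big\}.\tag{3.1}$$

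The remainder is therefore $O(s^{r-2})$ whatever the error law. It is usually much smaller, as the next result shows. The "DHJ conditions" are the assumptions of their Theorem 5.1, which we recall in Appendix A.

**Proposition 3.1.** *Assume Condition A and (B1), fix the law of $U$, and let $h\to0$. The following hold uniformly in $x\in\mathcal I$.*

*(a) Under the DHJ conditions, $N\asymp nh$.*

*(b) If $U$ is symmetric, $\phi_K\ge0$, and the density $f_W$ is bounded away from zero near $\mathcal I$, then $N\ge cnh$.*

*(c) If $\phi_U(t)=\exp(-|\gamma t|^\beta)$ with $\gamma>0$ and $0<\beta\le2$, and $\phi_K(t)=(1-t^2)_+^p$ with $p\ge1$, then $N\ge cnh^{\max(1-\beta,0)}$.*

For normal errors and the kernels in (c), the remainder in (3.1) thus has the parametric order $n^{-(r-2)/2}$ whenever $h\to0$ and $s^2\log n\to0$.

**Corollary 3.1.** *Under the DHJ conditions, with or without Cramér's condition,*
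$$P\{\hat g(x)\le y\}=\Phi\{z(y)\}+\tfrac16\kappa_3(y)\{1-z(y)^2\}\phi\{z(y)\}+O\{(nh)^{-1}\}\tag{3.2}$$
*uniformly in $x\in\mathcal I$ and $y\in\mathbb R$. If (B3)$_5$ also holds, the supremum over $y$ of the absolute remainder is of exact order $(nh)^{-1}$.*

For example, if $\phi_U(t)=(1+t^2)^{-2}$ and $h$ has the conventional size $n^{-1/13}$, the remainder of DHJ is of order $n^{-6/13}$, while that in (3.2) is of order $n^{-12/13}$.

To recover their expansion, take $y=g_1+w\sigma(g_1)/E(\hat f)$ with $w$ bounded. Let $d=\operatorname{sd}(\hat f)/E(\hat f)=O(s)$, and let $\rho$ be the correlation between $\hat a-g_1\hat f$ and $\hat f$. Then, exactly,
$$z(y)=w(1-2\rho dw+d^2w^2)^{-1/2}.$$
The second and third central moments of $\xi_1(y)$ are polynomials in $y$ with coefficients $O(N/n)$, so $\kappa_3(y)=\kappa_3(g_1)+O(sN^{-1/2})$. By Taylor expansion, (3.2) equals
$$\Phi(w)+\Big[\rho dw^2+\tfrac12d^2\{\rho^2(3-w^2)-1\}w^3+\tfrac16\kappa_3(g_1)(1-w^2)\Big]\phi(w),\tag{3.3}$$
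up to an error of order $s^3+s(nh)^{-1/2}+(nh)^{-1}$.

**Remark 1.** In the notation of DHJ, $\rho d=\delta a_2/A_0$ and $d^2=\delta^2A_1-n^{-1}$. Hence (3.3) is their formula (5.8) with
$$p_2(w)=\tfrac12\{A_0^{-2}a_2^2(3-w^2)-A_1\}w^3.$$
Their accepted manuscript has $1-w^2$ in place of $3-w^2$. The difference exceeds their remainder when $w\neq0$ and $a_2$ stays away from zero, so that coefficient should be amended.

### 3.2 Coverage accuracy of the band

In the next theorem, $x\in\mathcal I$, $y$, $h\le h_0$ and the laws of $U$ and $(X,Y)$ may all vary with $n$, provided the constants in the conditions stay fixed. The conclusions are uniform in this sense.

**Theorem 3.2.** *Assume (2.2), Condition A, (B1), (B2), (C2), and (B3)$_r$ for every $r$. Suppose that $s^2\log n\to0$ and that $y$ is bounded. Fix $k\ge0$ and $\alpha\in(0,1)$, and put $w=\Psi^{-1}(1-\alpha)$ and $b=-z(y)$. If $b$ is bounded, then*
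$$P\{y\in\mathrm{CB}_k(x)\}=\Phi(w-b)-\Phi(-w-b)+O(N^{-k-1}+|b|N^{-1/2}).\tag{3.4}$$
*If $|b|\to\infty$, this probability tends to zero. In particular, with $b_0=z\{g(x)\}$,*
$$P\{g_1(x)\in\mathrm{CB}_k(x)\}=1-\alpha+O(N^{-k-1}),\tag{3.5}$$
$$P\{g(x)\in\mathrm{CB}_k(x)\}=1-\alpha+O(N^{-k-1}+b_0^2+|b_0|N^{-1/2}).\tag{3.6}$$

By (3.4), the band rejects false values as often, to first order, as a normal interval with known variance. For normal errors and the kernels of Proposition 3.1(c), a single bootstrap makes the error in (3.5) $O(n^{-2})$. This is the rate that Hall (1988) found for symmetric intervals in parametric problems. For $k=0$, (3.6) has the same form as the error-free bound of Calonico et al. (2022), with $N$ in place of $nh$.

Expansions for studentised statistics usually rest on Cramér's condition for the vector $(\xi,\xi^2,\dots)$ (Bhattacharya and Ghosh, 1978), or on a conditional version of it (Bai and Rao, 1991). For a general error law we do not even control the smallest eigenvalue of the covariance matrix of that vector. The proof instead uses its characteristic function only in a narrow cone around the first coordinate axis.

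**Remark 2.** The bootstrap does not remove bias, and the terms in $b_0$ can dominate (3.6), especially for supersmooth errors. They are negligible in the following case. Let $f_X$ and $gf_X$ have bounded derivatives of all orders, and let $\phi_K$ be infinitely differentiable and equal to 1 near zero. Let $|\phi_U(t)|\ge c(1+|t|)^{-\beta}$, and take $h=n^{-a}$ with $0<a<1/(2\beta+1)$. Then $s^2\log n\to0$, the biases of $\hat a$ and $\hat f$ are smaller than every power of $h$, and $\sigma^2(y)\ge c/(nh)$ by Lemma 1. So the coverage error for $g(x)$ itself is $O(N^{-k-1})$.

## A Conditions

Let $C_0\ge1$, $0<\epsilon\le1$ and $C_3,C_4,\dots$ be constants.

**Condition A.** $K$ is real, continuous and integrable, $\int K=1$, and $\phi_K=0$ outside $[-1,1]$.

**Condition B**

- (B1) $X$ has a density $f_X\le C_0$. For $x\in\mathcal I$ and $u\in\mathbb R$, $f_X(x)\ge1/C_0$ and $|f_X(x+u)-f_X(x)|\le C_0|u|^\epsilon$.
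- (B2) $\operatorname{var}(Y\mid X)\ge1/C_0$ almost surely.
- (B3)$_r$ $E(|Y|^r\mid X)\le C_r$ almost surely, and $g$ is a version with $|g|^r\le C_r$.

**Condition C**

- (C1) $Y=g(X)+V$, with $V$ independent of $(X,U)$.
- (C2) $Y=G(X,V)$, with $V$ independent of $(X,U)$. For each $x\in\mathcal I$ and $y\in\mathbb R$, the following event has probability at least $1/C_0$: on $[x-1/C_0,x]$ the function $G(\cdot,V)$ is bounded by $C_0$ and is $C_0$-Lipschitz, and $|G(x,V)-y|\ge1/C_0$.

Condition (C1) allows lattice $V$ and needs no smoothness of $g$. Condition (C2) holds if $Y=g(X)+\varsigma(X)V$, where $V$ is nondegenerate, $g$ and $\varsigma$ are Lipschitz near $\mathcal I$, and $\varsigma$ is bounded away from zero. It also holds for binary $Y$ with $g$ bounded away from 0 and 1, on writing $Y=1\{V\le g(X)\}$ with $V$ uniform. In both cases there are two sets of values of $V$, each of positive probability, on which $G(\cdot,V)$ is bounded and Lipschitz and between which $G(x,V)$ differs by at least a fixed amount. Any $y$ is far from the values on one of them.

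After rescaling $K$ and $h$, the DHJ conditions imply Condition A, (B1), (B2), (B3)$_4$ and (C1). They also include or imply the following:

- $V$ satisfies Cramér's condition.
- $f_W$ is Lipschitz and bounded away from zero on $\mathcal I$.
- $K_U/(\int K_U^2)^{1/2}$ is uniformly bounded, and converges locally uniformly as $h\to0$ to a function bounded away from zero on some interval.
- $h+s=O(n^{-\epsilon'})$ for some $\epsilon'>0$.

## B Proofs

The letters $c$ and $C$ denote positive constants that may change from line to line. We omit the index $i$ for a generic observation, and write $\zeta=\xi-E\xi$ and $Z=\zeta/(nE\zeta^2)^{1/2}$.

Two classical inequalities are used repeatedly (see Petrov, 1995). Rosenthal's inequality bounds $E|\sum_i A_i|^p$, for $p\ge2$ and $n$ independent centred copies of $A$, by $C\{(nEA^2)^{p/2}+nE|A|^p\}$. Esseen's inequality concerns a distribution function $F$ and a differentiable function $H$ of bounded variation with the same limits at $\pm\infty$. In terms of their Fourier–Stieltjes transforms, it states that for any $t_0>0$,
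$$\|F-H\|_\infty\le C\int_{-t_0}^{t_0}\frac{|\hat F(t)-\hat H(t)|}{|t|}\,dt+\frac{C\|H'\|_\infty}{t_0}.$$

### B.1 Moment bounds

Fubini's theorem gives the identity of Stefanski and Carroll (1990),
$$E\,K_U(u-U/h)=K(u).\tag{B.1}$$
Moreover,
$$\|K\|_\infty^2\le\|K_U\|_\infty^2\le nhs^2/\pi,\qquad \|K_U'\|_\infty\le\|K_U\|_\infty.\tag{B.2}$$
The first inequality follows from (B.1), and the second from the Cauchy–Schwarz inequality and Parseval's identity. The third is Bernstein's inequality for bounded functions of exponential type 1 (Boas, 1954, Chapter 11). Note also that $K$ is analytic and is not constant on any interval.

**Lemma 1.** *Under Condition A, (B1), (B2) and (B3)$_r$, for $h\le h_0$, $y\in\mathbb R$ and $2\le j\le r$,*
$$c\le E\hat f\le C,\qquad |g_1|\le C,\qquad \operatorname{sd}(\hat f)\le Cs,\qquad \sigma(y)\le C(1+|y|)s,$$
$$N\ge\frac{cnh}{\|K_U\|_\infty^2}\ge\frac c{s^2},\qquad nE\zeta^2\ge c(1+|y|)^2N,\qquad nE|\zeta|^j\le C(1+|y|)^jN.$$

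*Proof.* By (B.1), $E\hat f=\int K(u)f_X(x-hu)\,du$, which tends to $f_X(x)$ uniformly by (B1). Similarly $|E\hat a|\le C$. The bounds on $\operatorname{sd}(\hat f)$ and $\sigma(y)$ follow from $f_W\le C_0$.

For small $h$ we have $f_X\ge c$ on $[x-h,x]$. Jensen's inequality given $X$, together with (B.1), then yields $EL^2\ge ch\int_0^1K^2/\|K_U\|_\infty^2$. With (B.2), this bounds $N$ below.

Since $|L|\le1$, we have $E|\xi|^j\le C(1+|y|)^jEL^2$. By (B2) and the boundedness of $g$, $E\xi^2\ge c(1+|y|)^2EL^2$. Finally, (B.1) gives $|E\xi|\le C(1+|y|)h/\|K_U\|_\infty$, so $(E\xi)^2\le ChE\xi^2\le\frac12E\xi^2$ for small $h$. ∎

### B.2 A substitute for Cramér's condition

In error-free problems, Hall (1991) obtained Cramér-type bounds from the shape of the kernel. For general $U$ we know little about the shape of $K_U$, but (B.1) and (B.2) turn out to be enough. For $F:[0,1]\to\mathbb R$, let
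$$v(F)=\tfrac12\int_0^1\!\!\int_0^1\{F(u)-F(u')\}^2\,du\,du'.$$
Then $v^{1/2}$ is a seminorm, $v$ is convex, and $v(K)>0$.

**Lemma 2.** *If $F$ is $\Lambda$-Lipschitz, then for all real $\tau$ and $\theta$,*
$$\int_0^1[1-\cos\{\tau F(u)+\theta\}]\,du\ge\tfrac15\min(\tau^2,\Lambda^{-2})\,v(F).$$

*Proof.* Let $\omega$ be the length of the range of $F$, so that $v(F)\le\omega^2\le\omega\Lambda$. If $|\tau|\omega\le\pi$, the integral is at least
$$\tfrac12\Big(1-\Big|\int_0^1e^{i\tau F}\Big|^2\Big)=\tfrac12\iint[1-\cos\tau\{F(u)-F(u')\}]\,du\,du'\ge\frac{2\tau^2v(F)}{\pi^2}.$$
Otherwise, multiply the integrand by $|F'|/\Lambda\le1$ and change variable. This gives the lower bound
$$\Lambda^{-1}\int_{F([0,1])}\{1-\cos(\tau z+\theta)\}\,dz\ge\frac{\omega-2/|\tau|}\Lambda\ge\Big(1-\frac2\pi\Big)\frac{v(F)}{\Lambda^2}.\qquad∎$$

For any random variable $A$ and integer $l\ge1$,
$$1-|Ee^{iA}|=\inf_\theta E\{1-\cos(A+\theta)\},\qquad 1-|Ee^{ilA}|\le l^2(1-|Ee^{iA}|).\tag{B.3}$$
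The second relation follows from the first, since $1-\cos lz\le l^2(1-\cos z)$. Let $\mathcal P(J,\eta)$ be the set of polynomials $\psi(z)=z+\sum_{j=2}^Ju_jz^j$ with all $|u_j|\le\eta$.

**Lemma 3.** *Assume the conditions of Lemma 1, fix $B$, and let $|y|\le B$ and $|\tau|\ge1$. Under (C1), the bound*
$$n\{1-|Ee^{i\tau\psi(\zeta)}|\}\ge c/s^2\tag{B.4}$$
*holds for $\psi(z)=z$. Under (C2), for each $J$ there is $\eta>0$ such that it holds for all $\psi\in\mathcal P(J,\eta)$. Neither $c$ nor $\eta$ depends on the law of $U$.*

*Proof.* When $X=x-hu$ we have $L=F_U(u)$, where $F_U(u)=K_U(u-U/h)/\|K_U\|_\infty$. By (B.1) and (B.2), $F_U$ is bounded by 1, is 1-Lipschitz, and has mean $K/\|K_U\|_\infty$.

Under (C1), let $V'$ be an independent copy of $V$. Conditioning on $(X,U)$ gives
$$1-|Ee^{i\tau\zeta}|\ge\tfrac12E\{1-|\phi_V(\tau L)|^2\}=\tfrac12E[1-\cos\{\tau(V-V')L\}].$$
Restrict the last expectation to $X\in[x-h,x]$, and apply Lemma 2 given $(U,V,V')$. This yields the lower bound
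$$ch\,E\min\{(V-V')^2,1\}\,Ev(F_U).$$
The first expectation is at least $c$, since $V-V'$ has second moment bounded below and third absolute moment bounded above. By Jensen's inequality, the second is at least $v(K)/\|K_U\|_\infty^2$. Now (B.2) gives (B.4).

Under (C2), fix a value of $V$ in the event described there, and put $\Gamma(u)=G(x-hu,V)-y$. For $u\in[0,1]$, the function $\zeta=\Gamma F_U-E\xi$ is bounded by $C$ and is $C$-Lipschitz. Choose $\eta$ so that $\frac12\le\psi'\le2$ on $[-C,C]$. Then $\psi(\zeta)$ is $2C$-Lipschitz and $v\{\psi(\zeta)\}\ge\frac14v(\Gamma F_U)$. Jensen's inequality over $U$ gives $E\{v(\Gamma F_U)\mid V\}\ge v(\Gamma K)/\|K_U\|_\infty^2$, and for small $h$,
$$v(\Gamma K)^{1/2}\ge|\Gamma(0)|\,v(K)^{1/2}-C_0h\|K\|_\infty\ge c.$$
By Lemma 2, $E[1-\cos\{\tau\psi(\zeta)+\theta\}]\ge ch/\|K_U\|_\infty^2$ for every $\theta$. The result follows from (B.2) and (B.3). ∎

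The threshold $h_0$ in Lemmas 1 and 3 depends only on $K$, $C_0$, $\epsilon$ and a bound for $|g|$.

### B.3 Proofs of the results in Section 3.1

*Proof of Theorem 3.1.* Lemma 1 and $|L|\le1$ give the bounds on $N$. Lemma 1 also gives $|\kappa_j|\le CnE|Z|^j\le CN^{1-j/2}$ for $3\le j\le r$. If $N<1$ then (3.1) is trivial, so let $N\ge1$.

By (B.2), the summands of $\hat f$ are bounded by $\|K_U\|_\infty/(nh)\le Cs^2$. Bernstein's exponential inequality and Lemma 1 give $P(\hat f\le0)\le e^{-c/s^2}$. Thus we may replace $P(\hat g\le y)$ by $P\{S_1\le z(y)\}$, where $S_1=\sum_iZ_i$. Choose a constant $B\ge|g_1|+1$, and suppose first that $|y|\le B$.

Let $|t|\le c_1N^{1/2}$, with $c_1$ small. Then $|Ee^{itZ}-1|\le t^2/(2n)\le\frac12$, so the $r$th derivative of $n\log Ee^{itZ}$ is at most $CnE|Z|^r$ in modulus. Hence
$$\log Ee^{itS_1}=-\tfrac12t^2+A(1)+O(|t|^rN^{1-r/2}),\qquad A(\varepsilon)=\sum_{j=3}^{r-1}\frac{\kappa_j(it)^j\varepsilon^{j-2}}{j!}.$$
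For $\varepsilon\in[0,1]$, both $A(\varepsilon)$ and the error term are at most $t^2/8$ in modulus, and $|A^{(l)}(\varepsilon)|\le Ct^2(|t|N^{-1/2})^l$. Taylor expansion of $e^{A(\varepsilon)}$ in $\varepsilon$ now gives
$$\Big|Ee^{itS_1}-e^{-t^2/2}\sum_{j=0}^{r-3}Q_j(it)\Big|\le CN^{1-r/2}|t|(1+|t|)^{3r}e^{-t^2/4}.$$

For $|t|>c_1N^{1/2}$, Lemma 3 and (B.3) give $|Ee^{itS_1}|\le e^{-c/s^2}$. Apply Esseen's inequality with $t_0=c_1N^{1/2}e^{1/s^2}$. On this outer range the characteristic function contributes $O(s^{-2}e^{-c/s^2})$ to the integral, and its approximation contributes $O(N^{1-r/2})$. After reducing $c$, we obtain (3.1) for $|y|\le B$.

For $y\ge B$, Lemma 1 gives $z(y)\ge c/s$, so $|1-\mathcal G_r(y)|\le Ce^{-c/s^2}$. Since also $P(\hat g>y)\le P(\hat g>B)$, the bound at $B$ extends to these $y$. The case $y\le-B$ is symmetric. ∎

*Proof of Proposition 3.1.* (a) The DHJ conditions give $\|K_U\|_\infty^2\asymp\int K_U^2$, so $EL^2\le Ch$. They also give $|L|\ge c$ when $(x-W)/h$ lies in a certain fixed interval, an event of probability at least $ch$.

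(b) Here $\phi_U$ is real, continuous and zero-free, hence positive. So $K_U$ is the cosine transform of a nonnegative function on $[-1,1]$. It follows that $\|K_U\|_\infty=K_U(0)$, and that $L\ge\cos1$ when $|W-x|\le h$.

(c) We use a cosine approximation of the kind introduced by van Es and Uh (2004). As in (b),
$$K_U(u/h)/\|K_U\|_\infty=E\cos\{u(1-\Theta)/h\},$$
where $\Theta$ has density on $[0,1]$ proportional to $\{\theta(2-\theta)\}^p\exp[-(\gamma/h)^\beta\{1-(1-\theta)^\beta\}]$. Since $\min(1,\beta)\theta\le1-(1-\theta)^\beta\le2\theta$, comparison with gamma integrals gives $E\Theta\le Ch^\beta$. The ratio is therefore within $\frac14$ of $\cos(u/h)$ for $|u|\le ch^{\max(1-\beta,0)}$. On at least half of this interval $|\cos(u/h)|\ge\frac12$. Finally, $f_W\ge c$ near $\mathcal I$, because symmetric stable densities are continuous and positive. ∎

*Proof of Corollary 3.1.* Take $r=4$ in Theorem 3.1, and use Proposition 3.1(a) and $s=O(n^{-\epsilon'})$. For the last assertion take $r=5$. The remainder in (3.2) is then
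$$-\phi(z)\Big\{\frac{\kappa_4}{24}(z^3-3z)+\frac{\kappa_3^2}{72}(z^5-10z^3+15z)\Big\}+O\{(nh)^{-3/2}\}.$$
For large $n$, continuity provides $y\in[g_1,B]$ with $z(y)^2=5+\sqrt{10}$. There the quintic vanishes and the cubic does not. The proof of Proposition 3.1(a) gives $EL^4\ge ch$, and $|E\xi|\le Ch$, so $E\zeta^4\ge ch$. Hence $\kappa_4=nEZ^4-3/n\ge c/(nh)$. ∎

### B.4 Expansions for studentised statistics

The rest of the argument concerns general triangular arrays. Let $N=N_n\to\infty$ with $N\le n$, where $n$ may run through any infinite set. Call a sequence of laws of $\xi$ *regular* if:

- (R1) $nE\zeta^2\asymp N$, and $nE|\zeta|^j=O(N)$ for every integer $j\ge2$.
- (R2) For every $J$ there is $\eta>0$ such that $n\{1-|Ee^{i\tau\psi(\zeta)}|\}/\log n\to\infty$, uniformly in $1\le|\tau|\le N^J$ and $\psi\in\mathcal P(J,\eta)$.

By (B.3), the lower limit 1 in (R2) can be replaced by any positive constant. By Lemmas 1 and 3, the laws in Theorem 3.2 are regular. A quantity is *negligible* if it is $O(N^{-m})$ for every $m$, and an event is negligible if its probability is.

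Put
$$\lambda_j=nEZ^j,\qquad S_j=\sum_iZ_i^j-\lambda_j,\qquad b=\frac{nE\xi}{(nE\zeta^2)^{1/2}},\qquad \lambda=(n^{-1},\lambda_3,\lambda_4,\dots).$$
Thus $\lambda_0=n$, $\lambda_1=0$ and $\lambda_2=1$, and in the regression problem $b=-z(y)$. Let $\hat\lambda$ be the value of $\lambda$ for the empirical law of $\boldsymbol\xi$.

Assign *weight* 2 to $n^{-1}$, weight $j-2$ to $\lambda_j$, weight $j-1$ to $S_j$, and weight 0 to all other variables. Weights add under multiplication. A *correction* is a polynomial with fixed real coefficients whose monomials all have weight at least 1; zero is allowed. By (R1) and Rosenthal's inequality, a monomial of weight $l$ in $\lambda$ and the $S_j$ is $O(N^{-l/2})$ in every $L^p$. For each $\eta>0$ it is therefore at most $N^{\eta-l/2}$ in modulus outside a negligible event.

With $\Delta_0=S_2-S_1^2/n$, we have
$$T=\frac{b+S_1}{(1+\Delta_0)^{1/2}},\qquad \hat\lambda_j=(1+\Delta_0)^{-j/2}\sum_{l=0}^j\binom jl\Big(-\frac{S_1}n\Big)^{j-l}(\lambda_l+S_l).\tag{B.5}$$
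Consequently, for bounded $b$ and fixed $\eta>0$ and $j$, outside a negligible event,
$$|T|\le N^\eta,\qquad |\hat\lambda_j-\lambda_j|\le N^{-(j-2)/2-1/4}.\tag{B.6}$$

**Lemma 4.** *Let $\Pi=T+\pi(T,\hat\lambda)$, where $\pi$ is a correction, and let $m\ge1$. There is a correction $q$, depending only on $\pi$ and $m$, such that for every regular sequence with bounded $b$,*
$$\sup_z\big|P(\Pi\le z)-\Phi(z-b)-\phi(z-b)\,q(z,b,\lambda)\big|=O(N^{-m}).$$

*Proof. Step 1: reduction to a polynomial.* Expand the powers of $1+\Delta_0$ in (B.5) sufficiently far. This gives a correction $\Delta$ in $b$, $\lambda$ and $S_1,\dots,S_J$, for some $J\ge m$, such that $|\Pi-b-S_1-\Delta|\le N^{-m}$ outside a negligible event. The claimed approximation has bounded derivative, so it suffices to expand the law of $S_1+\Delta$. Let $\chi$ be its characteristic function.

*Step 2: $|t|\le N^{1/8}$.* For any fixed $l_0$,
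$$\chi(t)=\sum_{l<l_0}\frac{(it)^l}{l!}E(e^{itS_1}\Delta^l)+O(N^{-3l_0/8}).$$
So we need only expand terms $E(e^{itS_1}\prod_aS_{j_a})$. For a set $A$ of the labels $a$, put $j_A=\sum_{a\in A}j_a$. Let $k_A(t)$ be the mixed derivative of $\log E\exp(itS_1+\sum_{a\in A}iu_aS_{j_a})$, taken once in each $iu_a$, at $u=0$. Then
$$E\Big(e^{itS_1}\prod_aS_{j_a}\Big)=e^{k_\emptyset(t)}\sum\prod_Ak_A(t),$$
where the sum is over partitions of the labels into nonempty blocks $A$.

Since $|Ee^{itZ}|\ge\frac12$, Hölder's inequality shows that for $|A|+\nu\ge2$,
$$|k_A^{(\nu)}(t)|\le CnE|Z|^{j_A+\nu}=O\{N^{1-(j_A+\nu)/2}\}.$$
At $t=0$ this derivative is $i^\nu$ times a joint cumulant. That cumulant is a fixed linear combination of products $n^{1-l}\lambda_{i_1}\cdots\lambda_{i_l}$ with $i_1+\dots+i_l=j_A+\nu$. Each nonzero product has weight $j_A+\nu-2$, which is at least the weight $j_A-|A|$ of $\prod_{a\in A}S_{j_a}$. When $|A|+\nu=1$, we have $k_A^{(\nu)}(0)=0$.

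It follows that $k_A(t)=O(N^{1/8})$ for nonempty $A$, and that $k_\emptyset(t)+t^2/2=O(N^{-1/8})$. Also, the Taylor remainder of order $\nu$ of each $k_A$ is $O(N^{1-3\nu/8})$. Choose $l_0$ large, and then expand the $k_A$ and $\exp\{k_\emptyset(t)+t^2/2\}$ sufficiently far. We obtain
$$\chi(t)=e^{-t^2/2}\{1+it\,Q(it,b,\lambda)\}+O(N^{-m-1}),\tag{B.7}$$
where $Q$ depends only on $\pi$ and $m$. Since no weight decreases in these operations, $Q$ is a correction.

*Step 3: $N^{1/8}\le|t|\le N^m$.* Let $\tilde S$ have components $\tilde S_j=N^{-1/2}\sum_i(\zeta_i^j-E\zeta^j)$, $j\le J$. These are bounded in every $L^p$. We can write $S_1=\vartheta\tilde S_1$ and $\Delta=N^{-1/2}\tilde\Delta(\tilde S)$. Here $\vartheta\asymp1$, and $\tilde\Delta$ is a polynomial with bounded coefficients and degree at most some fixed $D\ge1$.

Put $M=N^{1/(4D)}$. Take a smooth, compactly supported function $\Omega_0$ on $\mathbb R^J$ that equals 1 on the unit ball, and define
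$$\Omega(\mathbf v)=\Omega_0(\mathbf v/M)\exp\{itN^{-1/2}\tilde\Delta(\mathbf v)\}=\int e^{i\mathbf u\cdot\mathbf v}\,\hat\Omega(\mathbf u)\,d\mathbf u.$$
The event $|\tilde S|>M$ is negligible. So, up to a negligible error,
$$\chi(t)=\int\hat\Omega(\mathbf u)\,E\exp(it\vartheta\tilde S_1+i\mathbf u\cdot\tilde S)\,d\mathbf u.\tag{B.8}$$

Derivatives of $\Omega$ of order $l$ are bounded by $C(1+|t|N^{-1/4})^l\le C(|t|N^{-1/8})^l$. Integration by parts gives, for every $l$,
$$|\hat\Omega(\mathbf u)|\le CM^J\min\{1,(|t|N^{-1/8}/|\mathbf u|)^l\}.$$
Thus $\int|\hat\Omega|$ is at most a fixed power of $N$. The region $|\mathbf u|>|t|N^{-1/16}$ contributes $O(M^J|t|^JN^{-l/16})$ to (B.8) for every $l>J$, which is negligible.

In the remaining region, the expectation in (B.8) has modulus $|Ee^{i\tau\psi(\zeta)}|^n$. Here $\tau=(\vartheta t+u_1)N^{-1/2}$ satisfies $cN^{-3/8}\le|\tau|\le N^J$, and $\psi\in\mathcal P(J,CN^{-1/16})$. By (R1), $n\operatorname{var}\psi(\zeta)\ge cN$ and $nE|\psi(\zeta)|^3\le CN$. Hence, for a small fixed $\tau_0$ and $|\tau|\le\tau_0$,
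$$|Ee^{i\tau\psi(\zeta)}|^2\le1-\tau^2\operatorname{var}\psi(\zeta)+C|\tau|^3E|\psi(\zeta)|^3\le1-c\tau^2N/n,$$
and the modulus is at most $\exp(-cN^{1/4})$. For $|\tau|>\tau_0$ it is negligible by (R2). So $\chi(t)$ is uniformly negligible, and (B.7) holds on this range too.

*Step 4: inversion.* For $|t|\le N^{-m}$, both $\chi$ and its approximation in (B.7) equal $1+O(|t|)$. Esseen's inequality with $t_0=N^m$ now gives the result. ∎

**Lemma 5.** *For each regular sequence there are sets $\mathcal E_n\subset\mathbb R^n$ with two properties. The event $\boldsymbol\xi\notin\mathcal E_n$ is negligible, and the empirical laws of any samples chosen from the $\mathcal E_n$ form a regular sequence with the same $N$.*

*Proof.* Fix $J$. By Rosenthal's inequality, outside a negligible event,
$$\Big|\sum_i\zeta_i\Big|\le N^{3/4},\qquad \Big|\sum_i|\zeta_i|^j-nE|\zeta|^j\Big|\le N^{3/4}\quad(2\le j\le J).\tag{B.9}$$
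Then $|\bar\zeta|\le N^{-1/4}$ and $n\bar\zeta^2\le N^{1/2}$. So the empirical law satisfies (R1) for $j\le J$.

Take $\eta$ from (R2) with $J+1$ in place of $J$. For $\frac12\le|\tau|\le N^{J+1}$, $\psi\in\mathcal P(J,\eta)$ and $\theta\in[0,2\pi]$, consider
$$\sum_i[1-\cos\{\tau\psi(\zeta_i)+\theta\}].$$
Let $I_n$ be the infimum of its mean over these parameters, so that $I_n/\log n\to\infty$. The summands lie in $[0,2]$, so by Chernoff's bound the sum falls below $I_n/2$ with probability at most $e^{-I_n/16}$.

On (B.9), the sum is Lipschitz in $\tau$, $\theta$ and the coefficients of $\psi$, with constant at most a power of $n$. A union bound over a grid of polynomial size shows that its infimum is at least $I_n/2-1$ outside a negligible event.

If $\psi\in\mathcal P(J,\eta/2)$ and $n$ is large, then $\psi(z-\bar\zeta)$ equals a constant plus $\{1+o(1)\}\tilde\psi(z)$, with $\tilde\psi\in\mathcal P(J,\eta)$. By (B.3), the empirical law therefore satisfies (R2) for this $J$.

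Finally, intersect these good events over $J\le J_n$, where $J_n\to\infty$ so slowly that the total exceptional probability is at most $N^{-J_n}$. ∎

Any $O(\cdot)$ bound valid for all regular sequences holds uniformly over the empirical laws of samples in $\mathcal E_n$. Otherwise we could choose a sequence of samples that violates it.

### B.5 Proof of Theorem 3.2

For a correction $q(z,\lambda)$ that is odd in $z$, and for $0\le u<1$, put
$$H_q(u,\lambda)=u+2\phi(w_u)\,q(w_u,\lambda),\qquad w_u=\Psi^{-1}(u).$$
Extend $H_q$ continuously by 0 for $u<0$ and by 1 for $u\ge1$. Its derivative in $u$ is a polynomial in $w_u$, and so is bounded in $L^2(0,1)$ when the relevant components of $\lambda$ are bounded. Hence $H_q$ is uniformly Hölder continuous with exponent $\frac12$.

We prove two statements by induction on $k$.

- $(\mathrm a_k)$ For each $m$ there is a correction $\pi$ such that, for every regular sequence with bounded $b$, we have $R_k=\Psi(|\Pi|)+O(N^{-m})$ outside a negligible event, where $\Pi=T+\pi(T,\hat\lambda)$.
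- $(\mathrm b_k)$ For each $m$ there is a correction $q(z,\lambda)$, odd in $z$, whose monomials have even weights at least $2k+2$, such that for every regular sequence with mean zero,
$$\sup_u|P(R_k\le u)-H_q(u,\lambda)|=O(N^{-m}).\tag{B.10}$$

*Step 1: $(\mathrm a_k)$ implies (B.10) with even weights at least 2.* Use $(\mathrm a_k)$ and Lemma 4, with $2m$ in place of $m$. By Hölder continuity, (B.10) holds with $q$ equal to the odd part in $z$ of $q(z,0,\lambda)$.

Replacing $\xi$ by $-\xi$ preserves regularity and leaves $R_k$ unchanged, while it multiplies a monomial of weight $l$ in $\lambda$ by $(-1)^l$. Averaging the two versions of (B.10) removes the odd weights. Since $(\mathrm a_0)$ holds with $\pi=0$, this also proves $(\mathrm b_0)$.

*Step 2: $(\mathrm a_k)$ and $(\mathrm b_k)$ imply $(\mathrm a_{k+1})$.* By Lemma 5, we can apply $(\mathrm b_k)$ to the centred empirical law. Whatever the value of $b$, this gives
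$$R_{k+1}=H_q(R_k,\hat\lambda)+O(N^{-m})\quad\text{uniformly on }\mathcal E_n.\tag{B.11}$$
Insert $(\mathrm a_k)$, with $2m$ in place of $m$. Since $\Psi+2\phi q$ is odd and $R_{k+1}\ge0$, outside a negligible event we have
$$R_{k+1}=|\Psi(\Pi)+2\phi(\Pi)\,q(\Pi,\hat\lambda)|+O(N^{-m}).$$

Next choose a correction $\tilde q(z,\lambda)$ such that the polynomial
$$\sum_{l=1}^{4m}\frac{\phi^{(l-1)}(z)}{\phi(z)}\frac{\tilde q^{\,l}}{l!}-q$$
has only monomials of weight at least $2m$. This is the usual Cornish–Fisher inversion: start from $\tilde q=q$ and repeatedly subtract the displayed discrepancy, whose least weight rises at each step.

By (B.6), $|\tilde q(\Pi,\hat\lambda)|\le N^{-1/4}$ outside a negligible event. Taylor's theorem then gives $R_{k+1}=\Psi\{|\Pi+\tilde q(\Pi,\hat\lambda)|\}+O(N^{-m})$. Since $\Pi+\tilde q(\Pi,\hat\lambda)$ equals $T$ plus a correction in $(T,\hat\lambda)$, this is $(\mathrm a_{k+1})$.

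*Step 3: $(\mathrm b_{k+1})$ holds.* Take a regular sequence with mean zero, and let $m\ge k+2$. By (B.6) and the weights in $(\mathrm b_k)$, outside a negligible event,
$$\sup_u|H_q(u,\hat\lambda)-H_q(u,\lambda)|=O(N^{-k-5/4}).$$
Let $\bar H$ be the distribution function of $R_k$. By (B.10) and (B.11), $R_{k+1}=\bar H(R_k)+O(N^{-k-5/4})$ outside a negligible event. By (B.10), the jumps of $\bar H$ are $O(N^{-m})$, so the distribution function of $\bar H(R_k)$ is within $O(N^{-m})$ of the uniform one. Thus
$$P(R_{k+1}\le u)=u+O(N^{-k-5/4}),\qquad 0\le u\le1.\tag{B.12}$$

Let $q^+$ be the polynomial supplied by Step 1 for $R_{k+1}$, and let $q^+_l$ be its part of weight $l$. Since $q^+$ does not depend on the sequence, we may test it on fixed laws, with $N=n$. Suppose it involves only $\lambda_j$ with $j\le J$. Consider the densities on $[-\sqrt3,\sqrt3]$ proportional to
$$1+\sum_{j=3}^J\varepsilon_j\,\ell_j(t/\sqrt3),$$
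where the $\ell_j$ are the Legendre polynomials and the $\varepsilon_j$ are small. These laws have mean 0 and variance 1, and they are regular by Lemma 2. Their moments $\mu=(\mu_3,\dots,\mu_J)$ fill an open set, because the map $\varepsilon\mapsto\mu$ is affine, triangular and invertible.

For such a law $\lambda_j=n^{1-j/2}\mu_j$, so $q_l^+(z,\lambda)=n^{-l/2}q_l^+(z,1,\mu)$. Comparison with (B.12) shows that $q_l^+(z,1,\mu)=0$ for $l\le2k+2$, all $z>0$ and all these $\mu$. By homogeneity, these $q_l^+$ are the zero polynomial. Only even weights occur, so $(\mathrm b_{k+1})$ follows.

*Step 4: coverage.* Let $b$ be bounded. By $(\mathrm a_k)$ and Lemma 4, with $m=k+1$,
$$P(R_k\le1-\alpha)=\Phi(w-b)-\Phi(-w-b)+e(b)+O(N^{-k-1}),$$
where $e(b)=\phi(w-b)\,q(w,b,\lambda)-\phi(w+b)\,q(-w,b,\lambda)$. Since $q$ is a correction, $e'=O(N^{-1/2})$ on bounded sets. The centred laws are regular and have the same $\lambda$, so $(\mathrm b_k)$ gives $e(0)=O(N^{-k-1})$. This proves (3.4), and (3.5) is the case $b=0$.

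The leading term in (3.4) is smooth and even in $b$, which gives (3.6) when $|b_0|\le1$. When $|b_0|>1$, (3.6) is trivial.

Finally, if $|b|\to\infty$ then $R_0\to1$ in probability, by (B.5). By (B.11), $R_k=R_0+O(N^{-1})$ on $\mathcal E_n$. Hence $P(R_k\le1-\alpha)\to0$. ∎
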